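# A short proof of the finite relaxation hierarchy for concavo-convex and disjoint bilinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani showed that a concavo-convex program over a polytope with $m$ inequalities admits a hierarchy of relaxations, built from rational barycentric coordinates, that reaches the convex hull at level $m$. His proof analyzes a symbolic double-description algorithm. We derive the result from one polynomial identity. Shift the inequalities of a cone into general position, write Cramer's rule at each vertex, and add: the bounded edges cancel, and the unbounded edges give the coordinates. The affine relations between levels follow because coordinate systems can be composed. The argument also lowers the degree bound for the multiplier in his certificate for disjoint bilinear programs from $(3^{m-n}-1)/2$ to $m-n$.

## 1 Introduction

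We study the concavo-convex program

$$(\mathrm D)\qquad \mathrm{opt}_{\mathrm D}=\min\{f(x,y)\mid x\in P,\ y\in C\}.$$

Here $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is a nonempty polytope given by $m$ inequalities, and $C$ is nonempty, compact and convex. The real-valued function $f$ is continuous, concave in $x$ and convex in $y$. We do not assume that $P$ is simple or full-dimensional, or that its description is irredundant.

Two special cases will appear. In the affine-convex program (AC), $f=g_0(y)+\sum_{i=1}^n x_ig_i(y)$ with each $g_i$ convex, and $x_i\ge0$ on $P$ unless $g_i$ is affine. In the disjoint bilinear program (DBP), $f=x^\top Qy$ and $C$ is a polytope $P^y$.

Disjunctive programming [1] relaxes such problems through vertices, and the reformulation-linearization technique [7] through products of constraints. Tawarmalani [8] joined the two. His main result is that the successive outer approximations of $P$ have barycentric coordinates which are ratios of nonnegative combinations of constraint products, that these coordinates are affinely related across levels, and that the resulting relaxations increase to the convex hull in $m$ steps. He constructs the coordinates by running the double-description method [4] symbolically. He verifies the affine relations by block-matrix calculations, and proves rationality, correctness, pointedness, positivity and product structure by five separate inductions.

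Rational coordinates for a single polytope are older. Wachspress [9] found them for polygons. Warren [10] treated all polytopes using adjoint polynomials of triangulated dual cones. Ju, Schaefer, Warren and Desbrun [3] obtained them from volumes in the polar dual and Minkowski's balancing condition; see [2] for a recent account. Niazadeh, Paes Leme and Schneider [5] proved a related identity for sections of a cube, using zonotope tilings and a limit for degenerate sections. These constructions do not relate the coordinates of nested polytopes.

In this paper, we prove the main result of [8] using Cramer's rule and substitution. The coordinates and the finite convergence require no algorithm, induction, volume or limit of perturbations. The relations between levels require one further lemma, which has no case distinctions.

Several ingredients are borrowed. The determinant weights, and the idea that the two ends of an edge cancel, come from the treatment of simple polytopes by Warren, Schaefer, Hirani and Desbrun [11]. We apply that idea to a shifted, unbounded copy of the cone, which handles degeneracy directly. For polytopes the resulting functions are Warren's, so neither they nor their degree are new. Lemma 1 is a standard disjunctive argument, also used in [8, Theorem 2]. The hierarchies and the relations between levels are Tawarmalani's. Our contribution is the shorter derivation.

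**Notation.** We write $(X;Y)$ for vertical stacking. For a cone $K=\{u\mid s_i(u)\ge0,\ i\in I\}$, the linear forms $s_i$ are its *slacks*, and their common kernel is its lineality space $\operatorname{lin}K$. The *excess* of the description is

$$\operatorname{ex}(K)=|I|-\operatorname{rank}(s_i)_{i\in I}.$$

A *product form of degree $t$* is a nonnegative combination of products of $t$ slacks, the empty product being $1$. For $r,u\in K$, we write $r\preceq u$ if every slack that vanishes at $u$ also vanishes at $r$. Equivalently, $r$ lies in the smallest face containing $u$.

To homogenize $P$, let $u=(x_0;x)$, $s_0(u)=x_0$ and $s_i(u)=b_ix_0-A_ix$, and put

$$K^k=\{u\mid s_0(u),\dots,s_k(u)\ge0\},\qquad P^k=\{x\mid (1;x)\in K^k\}.$$

Thus $P^m=P$ and $\operatorname{ex}(K^m)=m-n$. When treating (AC) we follow [8] and also include in every $K^k$ the inequalities $x_i\ge0$ for non-affine $g_i$.

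## 2 A Roadmap

**Coordinates and finite convergence.** Section 4 proves the edge identity. It gives coordinates for every polyhedral cone at once, and finite convergence then follows from Lemma 1.

**Relations between levels.** Section 5 reads a new inequality in the old coordinates and applies the same identity there. The algorithm of [8] turns out to be a special case, so our results also hold for the particular functions used in that paper.

**Algebraic consequences.** Section 6 obtains the certificate for (DBP) and the tightened hierarchy.

The table gives the correspondence, with numbers from the revised version of [8].

| Assertion | In [8] | Here |
|---|---|---|
| Rational coordinates, positivity, product structure | Propositions 4–6 and 8, Lemma 2 | Theorems 1 and 3, Example 1 |
| Convex hull at level $m$ | Theorems 1 and 2, Lemma 1 | Theorem 2 |
| Affine relations between levels | Theorem 3 | Theorem 3, Example 1 |
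| Certificate for (DBP) | Theorem 4 | Theorem 4 |
| Tightened hierarchy | Theorem 5 | Corollary 1 |

The theorem of [8] on facial disjunctions has an independent proof, which we do not revisit.

## 3 Preliminaries: Polyhedra and Disjunctive Programming

We use the following textbook facts [6, Chapters 7–8].

- A nonempty polyhedron in $\mathbb R^d$ containing no line has a vertex. If exactly $d$ inequalities are tight at a vertex, its edges are obtained by releasing one of them at a time.
- The span of a face of a cone is cut out by the slacks that vanish on that face. All other slacks are positive on its relative interior.
- Finitely generated cones are closed.
- (Farkas) An affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of its constraints and $1$. For a linear function on a cone, the constant is not needed.

Call $F:K\times C\to\mathbb R$ *admissible* if it is concave and positively homogeneous in its first argument and convex in its second. For (D), take $F(u,y)=x_0f(x/x_0,y)$ with $F(0,y)=0$. This is admissible on $K^k$ whenever $P^k$ is bounded. For (AC), take $F(u,y)=\sum_{i=0}^n x_ig_i(y)$, which is admissible on every $K^k$. In both cases $F((1;x),y)=f(x,y)$.

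**Lemma 1.** *Let $F$ be admissible on $K=\operatorname{cone}(r_1,\dots,r_p)$. For every finite family $(u_l,y_l)\in K\times C$ there are $\lambda_j\ge0$ and $\eta_j\in C$ such that*

$$\sum_j\lambda_jr_j(1;\eta_j)^\top=\sum_lu_l(1;y_l)^\top,\qquad \sum_j\lambda_jF(r_j,\eta_j)\le\sum_lF(u_l,y_l).$$

*Proof.* Write $u_l=\sum_j\gamma_{jl}r_j$ with $\gamma_{jl}\ge0$. Put $\lambda_j=\sum_l\gamma_{jl}$ and choose $\eta_j\in C$ with $\lambda_j\eta_j=\sum_l\gamma_{jl}y_l$. This gives the equality. Concavity and homogeneity in $u$, followed by convexity in $y$, give

$$\sum_lF(u_l,y_l)\ge\sum_{j,l}\gamma_{jl}F(r_j,y_l)\ge\sum_j\lambda_jF(r_j,\eta_j).\qquad\square$$

## 4 Edge cancellation and a finite hierarchy

We collect the required properties of barycentric coordinates in one definition.

**Definition 1.** A *coordinate system* for a cone $K$ consists of a matrix $G=(L,R)$ and a map $\varphi=(\theta;\mu):K\to\mathbb R^q\times\mathbb R^p_+$ with the following properties.

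- **(B1)** The columns of $L$ are a basis of $\operatorname{lin}K$, the columns $r_j$ of $R$ lie in $K\setminus\operatorname{lin}K$, and $G\varphi(u)=u$ for all $u\in K$.
- **(B2)** $\mu_j(u)>0$ if and only if $r_j\preceq u$.
- **(B3)** On the relative interior of each face, including $K$ itself, $\mu=w/z$. Here $z$ is a product form of some degree $t$ that is positive there, and the entries of $w$ are product forms of degree $t+1$.

The *order* of the system is the largest numerator degree $t+1$ needed in (B3).

By (B1), $\theta$ is a linear function of $u-R\mu(u)$, so it too is a ratio of homogeneous polynomials with denominator $z$.

Suppose for now that $K\subseteq\mathbb R^d$, $d\ge1$, has slacks $s_i(u)=a_i^\top u$ of rank $d$. Choose $h$ so that

$$\Pi=\{u\mid s_i(u)\ge h_i,\ i\in I\}$$

is nonempty and exactly $d$ inequalities are tight at each vertex. A generic $h<0$ will do: $0\in\Pi$, and any $d+1$ of the equations $s_i(u)=h_i$ are consistent only for $h$ in a proper subspace. Since $\Pi$ contains no line, it has a vertex.

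For a vertex $v$ and an edge $e$ of $\Pi$, let $I_v$ and $I_e$ index the tight inequalities, and put

$$\Delta_v=|\det(a_i)_{i\in I_v}|,\qquad \pi_v=\prod_{i\notin I_v}s_i,\qquad \pi_e=\prod_{i\notin I_e}s_i.$$

These products use the original, unshifted slacks. Let $r_e$ be the cross product of the $d-1$ normals of $e$. It is defined up to sign by requiring $a^\top r_e=\det(a,(a_i)_{i\in I_e})$ for all $a$, and it is parallel to $e$. If $e$ is unbounded, orient $r_e$ toward infinity. It then lies in the recession cone $K$ of $\Pi$ and annihilates $d-1$ independent slacks, so it spans an extreme ray of $K$.

**Lemma 2 (edge identity).** *For all $u\in\mathbb R^d$,*

$$\Big(\sum_v\Delta_v\pi_v(u)\Big)\,u=\sum_{e\text{ unbounded}}\pi_e(u)\,r_e.\tag{1}$$

*Proof.* Fix a vertex $v$. For $i\in I_v$, let $e$ be the edge with $I_e=I_v\setminus\{i\}$, and let $r_{v,e}=\pm r_e$ point away from $v$. Then $s_i(r_{v,e})=\Delta_v$, the other slacks in $I_v$ vanish at $r_{v,e}$, and $\pi_e=s_i\pi_v$. This gives Cramer's rule in the form

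$$\Delta_v\pi_v(u)\,u=\sum_{e\ni v}\pi_e(u)\,r_{v,e},$$

because each of the $d$ independent slacks in $I_v$ takes the same value on both sides. Now sum over $v$. A bounded edge appears twice, with opposite signs. An unbounded edge appears once. $\square$

**Theorem 1.** *Every polyhedral cone $K$ has a coordinate system of order at most $\operatorname{ex}(K)+1$.*

*Proof.* Let $L$ be an orthonormal basis of $\operatorname{lin}K$ and put $\theta(u)=L^\top u$. Subtracting $L\theta(u)$ from $u$ changes no slack. We may therefore pass to the orthogonal complement and assume that $K\subseteq\mathbb R^d$ has slacks of rank $d$. Let $R$ list one generator of each extreme ray, and put $\mu(0)=0$.

Let $S\ne\{0\}$ be a face, and let $J$ index the slacks that do not vanish identically on it. These slacks define $S$ within its span and have full rank there, so Lemma 2 applies in that span. The sum $z=\sum_v\Delta_v\pi_v$ and all the $\pi_e$ are positive on $\operatorname{ri}S$. Dividing (1) by $z$ and collecting parallel vectors $r_e$ defines $\mu$ on $\operatorname{ri}S$. This gives (B1) and (B3), with $t=|J|-\dim S$. The span of $S$ is cut out by $|I|-|J|$ equations, so $t\le|I|-d=\operatorname{ex}(K)$.

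Only extreme rays of $S$ receive positive weight. All of them do, because the cone generated by the $r_e$ in (1) is closed and contains $\operatorname{ri}S$, and hence equals $S$. This is (B2). $\square$

**Finiteness of the hierarchy.** For (D), let $\bar k$ be the first level at which $P^k$ is bounded. For (AC), let it be the first level at which $K^k$ contains no line. For $k\ge\bar k$, take any coordinate system $(R^k,\mu^k)$ for $K^k$; the matrix $L$ is empty. Writing $r_j$ for the columns of $R^k$, consider the convex program

$$(\mathrm H^k)\qquad
\begin{aligned}
\inf\ \ &\sum_j\lambda_jF(r_j,y^j/\lambda_j)\\
\text{s.t.}\ \ &\lambda\ge0,\quad y^j\in\lambda_jC,\quad R^k\lambda=(1;x),\quad y=\sum_j(r_j)_0\,y^j,
\end{aligned}$$

where terms with $\lambda_j=0$ are zero. The variables $\lambda_j$ and $y^j$ linearize $\mu^k_j(1;x)$ and $y\mu^k_j(1;x)$. Positive rescaling of the columns does not affect the program. When each $(r_j)_0$ is $0$ or $1$, it is the relaxation of [8, Theorems 1 and 2].

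**Theorem 2.** *For both (D) and (AC), and $\bar k\le k\le m$, the following hold.*

1. *For $(x,y)\in P\times C$, the choice $\lambda=\mu^k(1;x)$, $y^j=\lambda_jy$ is feasible for $(\mathrm H^k)$ and has objective value at most $f(x,y)$.*
2. *If $P^k$ is bounded, the value of $(\mathrm H^k)$ with $(x,y)$ fixed is the convex envelope of $f$ over $P^k\times C$ at $(x,y)$.*
3. $\mathrm{opt}_{\mathrm H^{\bar k}}\le\dots\le\mathrm{opt}_{\mathrm H^m}=\mathrm{opt}_{\mathrm D}$.

*Proof.* In part 1, feasibility follows from (B1), and admissibility gives $\sum_j\lambda_jF(r_j,y)\le F(R^k\lambda,y)=f(x,y)$.

For part 2, scale the columns so that $r_j=(1;v_j)$. The envelope is the infimum of $\sum_l\alpha_lf(x_l,y_l)$ over all convex combinations $(x,y)=\sum_l\alpha_l(x_l,y_l)$ of points of $P^k\times C$. Every feasible solution is such a combination, of the points $(v_j,y^j/\lambda_j)$. Conversely, Lemma 1 with $u_l=\alpha_l(1;x_l)$ turns any such combination into a feasible solution of no greater value.

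For part 3, a feasible solution at level $k+1$ gives pairs $(\lambda_jr_j,y^j/\lambda_j)$, for $\lambda_j>0$, in $K^{k+1}\times C\subseteq K^k\times C$. Lemma 1 turns them into a feasible solution at level $k$ of no greater value. The final equality follows from part 2, since a function and its convex envelope have the same infimum. $\square$

## 5 The structure of coordinates across levels

Let $(G,\varphi)$ be a coordinate system for $K$, and let $K'=K\cap\{\sigma\ge0\}$ for a linear form $\sigma$. In the space of coordinates, the new inequality defines the cone

$$\hat K=\{\xi=(\tau;\nu)\in\mathbb R^q\times\mathbb R^p\mid \nu\ge0,\ \sigma(G\xi)\ge0\}.$$

**Lemma 3 (composition).** *If $(\hat G,\hat\varphi)$ is a coordinate system for $\hat K$, then $(G\hat G,\hat\varphi\circ\varphi)$ is one for $K'$. Its order is at most the product of the two orders.*

*Proof.* The matrix $G$ maps $\hat K$ into $K'$, the map $\varphi$ sends $K'$ into $\hat K$, and $G\hat G\hat\varphi(\varphi(u))=G\varphi(u)=u$. Also, $G$ maps $\operatorname{lin}\hat K=\{(\tau;0)\mid\sigma(L\tau)=0\}$ bijectively onto $\operatorname{lin}K'$. For $\xi\in\hat K$, each slack of $K$ is a sum of nonnegative terms,

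$$s_i(G\xi)=\sum_j\nu_js_i(r_j).\tag{2}$$

Every $r_j$ has a positive slack, so $\xi\notin\operatorname{lin}\hat K$ implies $G\xi\notin\operatorname{lin}K'$. This proves (B1).

Let $u\in K'$. By (2), $G\xi\preceq u$ in $K$ exactly when $r_j\preceq u$, that is $\mu_j(u)>0$, for every $j$ with $\nu_j>0$. Including the last slack, we find that $G\xi\preceq u$ in $K'$ exactly when $\xi\preceq\varphi(u)$ in $\hat K$. Taking $\xi$ to be a column of $\hat R$ proves (B2).

On the relative interior of a face of $K'$, the set of vanishing slacks is constant. Hence one formula $\mu=w/z$ applies there. By (B2), $\varphi$ maps this set into the relative interior of a single face of $\hat K$, where $\hat\mu=\hat w/\hat z$. Let $t$ and $\hat t$ be the degrees of $z$ and $\hat z$, and regard $\hat w$ and $\hat z$ as polynomials in the slacks of $\hat K$. At $\varphi(u)$ those slacks are $(w;z\sigma)/z$, so homogeneity gives

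$$\hat\mu\circ\varphi=\frac{\hat w(w;z\sigma)}{z\,\hat z(w;z\sigma)}.$$

The numerators are product forms of degree $(t+1)(\hat t+1)$, and the denominator is a positive product form of degree one less. This proves (B3). $\square$

**Theorem 3.** *The cones $K^0,\dots,K^m$ have coordinate systems $(G^k,\varphi^k)$ of order at most $2^{\operatorname{ex}(K^k)}$, each depending only on the inequalities of $K^k$, such that*

$$\varphi^{k-1}=T^k\varphi^k\ \text{ on }K^k,\qquad G^k=G^{k-1}T^k,\qquad T^k=\begin{pmatrix}*&*\\0&D^k\end{pmatrix},\tag{3}$$

*where $T^k$ is a constant matrix and $D^k\ge0$.*

*Proof.* Apply Theorem 1 to $K^0$, whose excess is zero. Given the system for $K^{k-1}$, take $\sigma=s_k$, apply Theorem 1 to $\hat K$, and compose by Lemma 3. Then (3) holds with $T^k=\hat G$. The block form records that $\nu=0$ on $\operatorname{lin}\hat K$ and $\nu\ge0$ on $\hat K$.

The excess of $\hat K$ is $1$ if $s_k$ vanishes on $\operatorname{lin}K^{k-1}$, and $0$ otherwise. The same is true of $\operatorname{ex}(K^k)-\operatorname{ex}(K^{k-1})$. So the order at most doubles when the excess increases, and does not grow otherwise. $\square$

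**Example 1 (double description).** We compute the system for $\hat K$ to compare it with [8]. Write $\sigma(G\xi)=\alpha\tau+\beta\nu$ and $N^+=\{i\mid\beta_i>0\}$. If $\alpha\ne0$ or $N^+=\emptyset$, then $\hat K$ is simplicial modulo its lineality space, and its coordinates are linear.

Otherwise $\tau$ is free and can be ignored. Take $\Pi=\{\nu\ge0\mid\beta\nu\ge1\}$. With $\chi_i$ denoting a unit vector, the vertices are $\chi_i/\beta_i$ for $i\in N^+$, and (1) reads

$$z\,\nu=\sum_{i\in N^+}\nu_i(\beta\nu)\,\chi_i+\sum_{i\in N^+,\ j\notin N^+}\nu_i\nu_j(\beta_i\chi_j-\beta_j\chi_i),\qquad z=\sum_{i\in N^+}\beta_i\nu_i.$$

The coordinates are therefore

$$\nu_j\quad(\beta_j=0),\qquad \frac{\nu_i\,(\beta\nu)}{z}\quad(\beta_i>0),\qquad \frac{\nu_i\nu_j}{z}\quad(\beta_i>0>\beta_j).$$

The two fractions are bounded by $(\beta\nu)/\beta_i$ and $\nu_j/\beta_i$, and these bounds vanish at points of $\hat K$ where $z=0$. Setting the fractions to zero there gives a continuous map on $\hat K$. It satisfies (B1) by continuity, and (B2) and (B3) by inspection.

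These are the updates of [8, Algorithm 1], up to the scaling of rays and the choice of linear coordinates for lineality. Since Lemma 3 accepts any system for $\hat K$, Theorem 3 holds for the iterates of that algorithm, and they are continuous on $K^k$. Unless $\alpha=0$ and $N^+=\emptyset$, the cone $\hat K$ is full-dimensional. Then $\hat G\hat\varphi(\xi)=\xi$ is an identity of rational functions, so (3) holds symbolically, as stated in [8, Theorem 3]. Finally, for excess $c$ our numerator bound $2^c$ is at most the bound $(3^c+1)/2$ of [8, Proposition 8].

## 6 Algebraic certificates and the tightened hierarchy

**Theorem 4.** *Let $P$ and $P^y$ be nonempty polytopes with $x^\top Qy\ge\delta$ on $P\times P^y$. Then there is a polynomial identity*

$$z(x)\,(x^\top Qy-\delta)=q(x,y)$$

*with the following properties. The multiplier $z$ depends only on $P$, is positive on $\operatorname{ri}P$, and is a nonnegative combination of products of at most $m-n$ constraints of $P$. The polynomial $q$ is a nonnegative combination of products of at most $m-n+1$ constraints of $P$ and at most one constraint of $P^y$.*

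*Proof.* By Theorem 1, $\mu=w/z$ on $\operatorname{ri}K^m$, with $z$ of degree $t\le m-n$. Put $B(u,y)=x^\top Qy-\delta x_0$ and $\rho(u)=z(u)u-Rw(u)$. Since $B$ is linear in $u$,

$$z(u)B(u,y)=\sum_jw_j(u)B(r_j,y)+B(\rho(u),y).\tag{4}$$

Each $B(r_j,\cdot)$ is affine and nonnegative on $P^y$. By Farkas' lemma it is a nonnegative combination of $1$ and the constraints of $P^y$. The polynomial $\rho$ vanishes on $\operatorname{ri}K^m$, and hence on the span of $K^m$. If $P$ is full-dimensional, then $\rho=0$, and setting $x_0=1$ finishes the proof.

In general, the entries of $\rho$ are forms of degree $t+1$ in the ideal generated by the slacks that vanish on $K^m$. The slacks span all linear forms in $u$, and the constraints of $P^y$ together with $1$ span all affine functions of $y$. So $B(\rho(u),y)$ is a real combination of products of $t+1$ slacks and at most one constraint of $P^y$, each having a factor $s_i$ that vanishes on $K^m$. By Farkas' lemma, $-s_i$ is a nonnegative combination of slacks. Substitute this in each term with a negative coefficient, and set $x_0=1$. $\square$

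The certificate is explicit: $z$ and $w$ are read from (1), and the Farkas multipliers are dual solutions of linear programs. The same proof works with the coordinates of Example 1, at their larger degree.

**Hierarchy.** The tightened relaxation $(\mathrm{DE}^k)$ of [8] uses several orderings of the inequalities at once. It minimizes a common upper bound on their objectives in $(\mathrm H^k)$. For each ordering it imposes $\mu^k\ge0$, $y\mu^k_j\in\mu^k_jC$, and the relations (3) up to level $k$, together with their products with $y$. It also requires products of constraints divided by the denominators to be nonnegative. All expressions are then expanded and linearized.

**Corollary 1.** *For each ordering used, $\mathrm{opt}_{\mathrm H^k}\le\mathrm{opt}_{\mathrm{DE}^k}\le\mathrm{opt}_{\mathrm D}$. Both are equalities at $k=m$.*

*Proof.* The relations (3) are linear, so they survive linearization. The map $\varphi^0$ is linear, and therefore the linearized coordinates satisfy

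$$G^k\varphi^k=G^{k-1}\varphi^{k-1}=\dots=G^0\varphi^0=(1;x).$$

They thus give a feasible solution of $(\mathrm H^k)$, which proves the first inequality.

The same slacks vanish at all points of $\operatorname{ri}P$, so at each level one formula (B3), with a positive denominator, applies to all of them. By (3) and part 1 of Theorem 2, each $(x,y)\in\operatorname{ri}P\times C$ lifts to a feasible solution of value at most $f(x,y)$. Continuity of $f$ gives the second inequality. Equality at $k=m$ follows from part 3 of Theorem 2. $\square$

## 7 Conclusions

The finite hierarchy of [8] rests on the edge identity (1) and Jensen's inequality. The relations between its levels express the fact that coordinate systems compose, and the double-description update is identity (1) for an orthant cut by one halfspace. The direct coordinates have order linear in the excess, whereas our bound for the linked coordinates is exponential. We do not know whether systems satisfying (3) can always be chosen with polynomial order.

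## References

[1] E. Balas. *Disjunctive Programming*. Springer, 2018.

[2] T. Baumbach and M. Winter. Rational barycentric coordinates and low degree adjoints. arXiv:2611.02110, 2026.

[3] T. Ju, S. Schaefer, J. Warren and M. Desbrun. A geometric construction of coordinates for convex polyhedra using polar duals. *Eurographics Symposium on Geometry Processing*, 181–186, 2005.

[4] T. S. Motzkin, H. Raiffa, G. L. Thompson and R. M. Thrall. The double description method. In *Contributions to the Theory of Games II*, 51–73. Princeton University Press, 1953.

[5] R. Niazadeh, R. Paes Leme and J. Schneider. Combinatorial Bernoulli factories: matchings, flows and other polytopes. arXiv:2011.03865, 2020.

[6] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[7] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3:411–430, 1990.

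[8] M. Tawarmalani. New finite relaxation hierarchies for concavo-convex, disjoint bilinear programs, and facial disjunctions. arXiv:2405.11068, 2024; revised version.

[9] E. L. Wachspress. *A Rational Finite Element Basis*. Academic Press, 1975.

[10] J. Warren. Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6:97–108, 1996.

[11] J. Warren, S. Schaefer, A. N. Hirani and M. Desbrun. Barycentric coordinates for convex sets. *Adv. Comput. Math.* 27:319–338, 2007.
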